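# The Critical Clean Fraction of SFBD: A Sharp Law for Training Diffusion Models with Noisy Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model can be trained on noisy data by repeatedly denoising the data with the current model and refitting on the result, mixed with a fraction $\alpha$ of clean data. SFBD flow (Lu et al., 2026a) is a continuous form of this loop. Its convergence proof requires posterior sampling, whereas implementations use other samplers with the same marginals. We determine the exact cost of this substitution. For a sampler of stochasticity $\eta$, where $\eta=0$ is the probability flow ODE and $\eta=1$ is posterior sampling, the critical clean fraction is
$$\alpha_*(\eta)=\frac12-\frac{\sqrt\eta}{1+\eta}.$$
Above it, the flow converges at a dimension-free exponential rate for every data distribution and initialization. Below it, there are data for which the flow fails from almost every initialization. The proof rests on a sharp analysis of noising followed by denoising. For $0<\eta\le1$, this round trip reconstructs every feature with squared error at most $1+1/\eta$ times the MMSE, and the constant is optimal. For $\eta=0$, it can almost always reverse a label that the noisy sample almost always reveals.

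## 1 INTRODUCTION

Diffusion models need large training sets, and clean data are often expensive or sensitive. A growing line of work therefore trains them on corrupted samples. One successful strategy lets the model clean its own training set: the current model denoises the data, and the next model is fitted to the output. SFBD (Lu et al., 2025), DiffEM (Hosseintabar et al., 2025), SFBD-OMNI (Lu et al., 2026b) and self-consistent stochastic interpolants (Modi et al., 2026) all have this form.

Lu et al. (2026a) introduced a damped version, $\gamma$-SFBD, and its continuous limit, SFBD flow. Their analysis assumes that denoising follows the reverse SDE of Anderson (1982), which samples the posterior. Their practical algorithm differs in two ways. It mixes clean samples into every training set, and it permits any sampler with the same marginals. The experiments use the Heun solver of Karras et al. (2022), whose default form integrates the deterministic probability flow ODE.

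These samplers agree only when started from the *model's* noisy distribution. SFBD starts them from the *data's* noisy distribution, and all of its progress comes from the difference between the two. Changing the sampler therefore changes the algorithm. Existing guarantees for other samplers assume a contraction property or a finite condition number for the inverse problem (Modi et al., 2026).

In this paper, we show that the two practical modifications are linked by an exact law. Clean data stabilize the loop, and the amount needed is $\alpha_*(\eta)$. For the probability flow ODE, it is one half. We first express the SFBD update through a Markov operator, the *round trip*, and prove a universal inequality for it (Sec 3). We then construct distributions that show the inequality is sharp (Sec 4). Together these results give the threshold (Sec 5). They also give the optimal distortion constant of every sampler in the family, extending the classical factor two for posterior sampling.

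## 2 PRELIMINARIES

In this section, we recall the family of diffusion samplers and the SFBD iteration.

**Diffusion Samplers.** For a distribution $p$ on $\mathbb R^d$, let $p_t=p*\varphi_t$, where $\varphi_t$ is the density of $\mathcal N(0,tI)$. Fix a noise level $\tau>0$. For $\eta\ge0$, the *$\eta$-sampler* of $p$ solves
$$dx_t=-\tfrac{1+\eta}{2}\nabla\log p_t(x_t)\,dt+\sqrt\eta\,d\bar w_t \tag{1}$$
from $t=\tau$ down to $0$, where $\bar w$ is a Brownian motion in reverse time (Song et al., 2021; Karras et al., 2022). We write $R_p\nu$ for the law of $x_0$ when $x_\tau\sim\nu$. For every $\eta$ we have $R_pp_\tau=p$. Appx A.1 checks that this needs no assumption on $p$.

**SFBD with Clean Data.** Let $p^*$ be the data distribution, so that noisy samples follow $p^*_\tau$. The algorithm maintains the distribution $q^k$ of a buffer of denoised samples. Given a clean fraction $\alpha\in[0,1)$ and a step size $\gamma\in(0,1]$, it iterates
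$$p^k=\alpha p^*+(1-\alpha)q^k,\qquad m^k=R_{p^k}p^*_\tau,\qquad q^{k+1}=(1-\gamma)q^k+\gamma m^k. \tag{2}$$
This is the clean-mixing variant of $\gamma$-SFBD in Lu et al. (2026a), at the population level and with sampler (1). SFBD flow replaces the last update by $\partial_\kappa q^\kappa=m^\kappa-q^\kappa$, understood in integral form. Our statements about the flow apply to any solution. Cor 2 allows an imperfect clean distribution and imperfect denoising.

**Known Guarantees.** For $\eta=1$ and $\alpha=0$, Eq (2) is a damped EM algorithm, and $D_{\rm KL}(p^*\|p^k)$ is nonincreasing (Aubin-Frankowski et al., 2022; Lu et al., 2026a). Hosseintabar et al. (2025) obtain a linear rate for posterior sampling under a quantitative identifiability assumption.

For general $\eta>0$, the standard tool is a Girsanov-type bound (Albergo et al., 2023; see also Schaeffer et al., 2025). Applied to Eq (2), it gives
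$$D_{\rm KL}(p^*\|m^k)\le\frac{(1+\eta)^2}{4\eta}D_{\rm KL}(p^*\|p^k).$$
The resulting condition on $\alpha$ is not sharp, and it is vacuous for the ODE.

## 3 SFBD AS A ROUND TRIP

In this section, we reduce the SFBD update to a linear operator and bound that operator uniformly over all distributions.

**Notation.** Draw $X\sim p$, add noise to obtain $Y\sim\mathcal N(X,\tau I)$, and run the $\eta$-sampler of $p$ from $Y$ to obtain $\hat X$. Then $\hat X\sim p$. The *round-trip operator* on $L^2(p)$ is
$$Af(x)=\mathbb E[f(X)\mid \hat X=x].$$
Norms and inner products are those of $L^2(p)$, and $\operatorname{mmse}(f)=\mathbb E\operatorname{Var}(f(X)\mid Y)$. We put
$$s=\frac{2\sqrt\eta}{1+\eta}\in[0,1],\qquad \alpha_*=\frac{1-s}{2}.$$

**The Update in Terms of $A$.** Suppose that $p^*=(1+f)p$. For bounded $g$, we have $\int g\,dR_pp^*_\tau=\mathbb E[(1+f(X))g(\hat X)]$. Hence $R_pp^*_\tau=(1+Af)p$, and one step of Eq (2) maps $p$ to
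$$p^+=(1+\gamma Gf)\,p,\qquad G=\alpha I+(1-\alpha)A. \tag{3}$$
This identity is exact, with $A$ depending on the current model $p$.

For $\eta=1$, the operator $A$ is positive semidefinite, so the update points toward $p^*$. For other samplers, $A$ need not be symmetric. The next theorem limits how far from positive it can be.

**Theorem 1.** *For every $d$, $\tau$, $p$, $\eta\ge0$ and $f\in L^2(p)$,*
$$\|(1+s)Af-sf\|\le\|f\|. \tag{4}$$
*If $\eta>0$, then also*
$$\big(1+\min\{\eta,\eta^{-1}\}\big)\operatorname{mmse}(f)\le\mathbb E\big(f(\hat X)-f(X)\big)^2\le\big(1+\max\{\eta,\eta^{-1}\}\big)\operatorname{mmse}(f). \tag{5}$$

Proofs are collected in Appx A. Eq (4) places the spectrum of $A$ in the disc with diameter $[-\frac{1-s}{1+s},1]$.

At $\eta=1$, Eq (5) is the known identity that posterior sampling doubles the MMSE (Blau and Michaeli, 2018). No regularity of $f$ is required. Thus $f$ may be a pixel, a class indicator or a coordinate of a learned embedding, and summing over coordinates covers vector-valued features.

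## 4 EXTREMAL ROUND TRIPS

In this section, we show that no constant in Thm 1 can be improved. For $h>0$, let
$$\lambda_h=\frac{(1-h)(1-\eta h)}{(1+h)(1+\eta h)}.$$

**Theorem 2.** *Fix $\eta\ge0$, $\tau>0$ and $h>0$ with $\lambda_h\neq0$. For every $\varepsilon>0$, there are a dimension $d$, a finitely supported distribution $p$ on $\mathbb R^d$, and a function $f$ with $\|f\|=1$ such that:*

1. *$A$ has an eigenvalue within $\varepsilon$ of $\lambda_h$;*
2. *$|\langle f,Af\rangle-\lambda_h|\le\varepsilon$ and $|\operatorname{mmse}(f)-4h/(1+h)^2|\le\varepsilon$;*
3. *$f(X)$ is within $\varepsilon$ of $\mathcal N(0,1)$ in Kolmogorov distance.*

For $\eta>0$, the choice $h=\eta^{-1/2}$ gives $\lambda_h=-\frac{1-s}{1+s}$. For $\eta=0$, we have $\lambda_h\to-1$ as $h\to\infty$. So $s$ cannot be increased in Eq (4).

Since $\mathbb E(f(\hat X)-f(X))^2=2-2\langle f,Af\rangle$, the ratio of distortion to MMSE can be made arbitrarily close to $(1+\eta)(1+h)/(1+\eta h)$. This tends to $1+\eta$ as $h\to0$ and to $1+1/\eta$ as $h\to\infty$. So both constants in Eq (5) are optimal.

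For the ODE, the theorem has a stronger consequence.

**Corollary 1.** *Let $\eta=0$ and $\varepsilon>0$. There are a distribution $p$ and a binary label $c$, with both class probabilities within $\varepsilon$ of $1/2$, such that $c(X)$ can be predicted from $Y$ with error at most $\varepsilon$, while*
$$\mathbb P\big(c(\hat X)\ne c(X)\big)\ge1-\varepsilon.$$

The score in this example is exact and there is no discretization. If the data consist of one class only, the ODE denoises almost all of them into the other class.

**The Construction.** We begin with planar Gaussian data and noise that is injected along a slowly turning direction. This rotates a feature through half a turn while losing little information, much as a sequence of polarizers rotates light.

We then simulate that noise using isotropic noise in high dimension. A parameter hidden in the $n$-th moment of many coordinates is observed at time $t$ with variance proportional to $t^n$. Widely separated values of $n$ therefore give noise sources that switch on one after another.

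Two ingredients have precedents. Tanana (2021) and Lavenant and Santambrogio (2022) used noncommuting Hessians to show that heat-flow maps are not optimal transport maps. Moment matching is standard in lower bounds for Gaussian mixtures (e.g., Wu and Yang, 2020).

## 5 THE CRITICAL CLEAN FRACTION

In this section, we turn the operator results into global statements about SFBD.

**Convergence Above the Threshold.**

**Theorem 3.** *Let $\alpha>0$ and $\alpha\ge\alpha_*(\eta)$, and let $\gamma\le\min\{1,2\alpha\}$. For every data distribution $p^*$ on $\mathbb R^d$ and every initial buffer $q^0$, SFBD flow and $\gamma$-SFBD converge weakly to $p^*$. Moreover, with $\mu=(\alpha-\alpha_*)/(1-\alpha_*)$,*
$$D_{\rm KL}(p^*\|p^\kappa)\le e^{-\mu\kappa}\log\tfrac1\alpha,\qquad D_{\rm KL}(p^*\|p^k)\le\Big(1-\mu\gamma\big(1-\tfrac{\gamma}{2\alpha}\big)\Big)^k\log\tfrac1\alpha .$$

The theorem needs no density, moment or smoothness assumption. The initial buffer may be singular with respect to the data, and the rates do not depend on $d$ or $\tau$.

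**Failure Below the Threshold.**

**Theorem 4.** *Let $0\le\alpha<\alpha_*(\eta)$. There are a dimension $d$, a finite set $\mathcal X\subset\mathbb R^d$ and a nonempty open set $\mathcal U$ of distributions on $\mathcal X$ with the following properties.*

1. *For every $p^*\in\mathcal U$, there is $r>0$ such that SFBD flow satisfies $\limsup_{\kappa\to\infty}\mathrm{TV}(p^\kappa,p^*)\ge r$ for almost every initial buffer on $\mathcal X$.*
2. *For each $\gamma\in(0,1]$, the same conclusion holds for $\gamma$-SFBD and almost every $p^*\in\mathcal U$.*

Here "almost every" refers to Lebesgue measure on the simplex. Since $\mathcal X$ is finite, weak convergence fails as well. Neither a small step size nor accurate pretraining removes the failure.

For the flow, Thms 3 and 4 settle every pair $(\eta,\alpha)$ except $(1,0)$, which is the case treated by Lu et al. (2026a). With 10% clean data, for example, convergence is guaranteed exactly when $\eta\in[1/4,4]$.

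**Imperfect Training.** Above the threshold, errors do not accumulate. In particular, they need not be summable, as they must be in Lu et al. (2026a, Prop 3).

**Corollary 2.** *In Eq (2), replace the clean component of $p^k$ by a fixed $p_{\rm clean}$ with $\mathrm{TV}(p_{\rm clean},p^*)\le\varepsilon$. Replace each $m^k$ by any distribution within total variation $\varepsilon$ of $R_{p^k}p^*_\tau$. Suppose that $\alpha'=(1-\varepsilon)\alpha>\alpha_*$ and $\gamma<2\alpha'$, and let $\mu'=(\alpha'-\alpha_*)/(1-\alpha_*)$. Then*
$$\limsup_{k\to\infty}\mathrm{TV}(p^k,p^*)\le\varepsilon+\sqrt{\frac{2\varepsilon}{\mu'(2\alpha'-\gamma)}}.$$

**Relationship to Self-consuming Training.** Bertrand et al. (2024) showed that enough real data makes a parametric model locally stable when it is retrained on its own samples. The instability in Thm 4 has a different source. It occurs with an unrestricted model class and exact fitting, and it comes from the way the sampler couples noisy inputs to clean outputs.

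## 6 DISCUSSION

Samplers with identical marginals are not interchangeable inside a denoising and retraining loop. One number, $s=2\sqrt\eta/(1+\eta)$, measures their worst-case instability, and a clean fraction of $(1-s)/2$ is exactly what compensates for it. When clean data are scarce, a universal guarantee requires $\eta$ close to one.

The results have three limitations. First, they concern distributions, so sampling and optimization errors enter only through Cor 2. Second, the extremal examples have very high dimension, and we do not quantify $r$ in Thm 4. They do not contradict the good performance reported on images. Third, we do not know whether Thm 3 extends to step sizes $2\alpha<\gamma\le1$. This restriction does not affect the flow, or the ODE sampler, for which $2\alpha\ge1$.

## A THEORETICAL RESULTS

### A.1 The Sampler Is Well Defined

Let $X_t=X+W_t$, where $W$ is a Brownian motion. Tweedie's formulas state that
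$$\nabla\log p_t(x)=-\frac{\mathbb E[W_t\mid X_t=x]}{t},\qquad \nabla^2\log p_t(x)=\frac{\operatorname{Cov}(X\mid X_t=x)}{t^2}-\frac It.$$
Hence
$$\int|\nabla\log p_t|^2\,dp_t\le \frac dt,\qquad \nabla^2\log p_t\succeq-\frac It. \tag{6}$$
Jensen's inequality also gives $\exp(t|\nabla\log p_t|^2/2)\le(2\pi t)^{-d/2}/p_t$. Since $p_t$ has a Gaussian lower bound, the drift in Eq (1) grows at most linearly, uniformly on each interval $[t_0,\tau]$ with $t_0>0$. It is also smooth. So Eq (1) has a unique nonexplosive solution on $(0,\tau]$.

The curve $p_t$ solves the Fokker–Planck equation of Eq (1). By Fact 1, the solution $\hat X_t$ started from $\hat X_\tau=Y\sim p_\tau$ has marginals $p_t$. By Eq (6), its drift is almost surely integrable down to $t=0$. Thus $\hat X=\lim_{t\downarrow0}\hat X_t$ exists and has law $p$, and
$$\mathbb E|\hat X_t-\hat X_{t'}|\le C_{d,\eta}\sqrt{|t-t'|}\qquad(0\le t,t'\le\tau). \tag{7}$$
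Since $p_\tau>0$, this defines $R_p\nu$ for every $\nu$ with a density.

### A.2 Results Related to the Round Trip

For bounded $f$, define
$$v_t(x)=\mathbb E[f(X)\mid X_t=x],\qquad u_t(x)=\mathbb E[f(X)\mid\hat X_t=x].$$
Norms of time-$t$ functions are taken in $L^2(p_t)$. Write
$$\mathcal E(g,g')=\int_0^\tau\!\!\int\nabla g_t\cdot\nabla g'_t\,dp_t\,dt,\qquad \mathcal E(g)=\mathcal E(g,g).$$

**Lemma 1.** *We have $\mathcal E(v)=\|f\|^2-\|v_\tau\|^2=\operatorname{mmse}(f)$. If $\eta>0$, then*
$$\eta\,\mathcal E(u)\le\|v_\tau\|^2-\|Af\|^2,\qquad \tfrac{1-\eta}{2}\,\mathcal E(u,v)=\langle f,Af\rangle-\|v_\tau\|^2 .$$

*Proof.* We use $u$ only when $\eta>0$. The function $v_tp_t$ solves the heat equation, and $u_tp_t$ solves the Fokker–Planck equation of Eq (1). Thus $u$ and $v$ are bounded and, by interior parabolic regularity, smooth for $0<t<\tau$. Put
$$\mathsf D=\partial_t-\tfrac12\nabla\log p_t\cdot\nabla,\qquad \mathsf L=\tfrac12(\Delta+\nabla\log p_t\cdot\nabla).$$
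Dividing the two equations by $p_t$ gives $\mathsf Dv=\mathsf Lv$ and $\mathsf Du=-\eta\mathsf Lu$.

Let $a_v=1$ and $a_u=-\eta$. For $g,g'\in\{u,v\}$ and a smooth compactly supported $\chi$, integration by parts gives
$$\frac d{dt}\int\chi^2gg'\,dp_t=-\frac{a_g+a_{g'}}2\int\chi^2\nabla g\cdot\nabla g'\,dp_t-\int\chi\nabla\chi\cdot\big(a_gg'\nabla g+a_{g'}g\nabla g'+gg'\nabla\log p_t\big)\,dp_t .$$
Take cutoffs $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. For $g=g'$, Young's inequality and Eq (6) show that $\mathcal E(g)<\infty$. The time integral of the last term then vanishes in the limit for every pair. So for $0<t_0<t_1<\tau$,
$$\langle g_{t_1},g'_{t_1}\rangle-\langle g_{t_0},g'_{t_0}\rangle=-\frac{a_g+a_{g'}}2\int_{t_0}^{t_1}\!\!\int\nabla g\cdot\nabla g'\,dp_t\,dt. \tag{8}$$

*The limit $t\uparrow\tau$.* By continuity, $v_t(\hat X_t)\to v_\tau(Y)$ in $L^2$. The projection $u_t(\hat X_t)=\mathbb E[v_\tau(Y)\mid\hat X_t]$ is at least as close to $v_\tau(Y)$. Hence all three inner products tend to $\|v_\tau\|^2$.

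*The limit $t\downarrow0$.* We claim that $v_t(\hat X_t)\to f(\hat X)$ in $L^2$. For bounded Lipschitz $f$, this follows from $\hat X_t\to\hat X$ and
$$\|v_t-f\|_{L^2(p_t)}\le\|f(X)-f(X_t)\|_{L^2}\to0.$$
Both sides of the claim are contractions of $f\in L^2(p)$, so the claim extends by density.

It follows that $\|v_t\|\to\|f\|$ and $\langle u_t,v_t\rangle=\mathbb E[f(X)v_t(\hat X_t)]\to\langle f,Af\rangle$. Let $\tilde v$ be defined like $v$, with $Af$ in place of $f$. Then
$$\|Af\|^2=\lim\langle u_t,\tilde v_t\rangle\le\|Af\|\liminf\|u_t\|.$$
Substituting these limits into Eq (8) proves the lemma. ∎

**Proof of Theorem 1.** By density, we may assume that $f$ is bounded. Put
$$Q=(1+s)A-sI,\qquad c_1=\frac{1-\eta}{1+\eta},\qquad c_2=\sqrt\eta\,(1+s).$$
Then $c_1^2=1-s^2$, $\;2c_1c_2=s(1+s)(1-\eta)$ and $c_1+c_2=1+\sqrt\eta$. Expanding the square,
$$\|f\|^2-\|Qf\|^2=(1-s^2)\|f\|^2+2s(1+s)\langle f,Af\rangle-(1+s)^2\|Af\|^2 .$$
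The three coefficients sum to zero, so we may subtract $\|v_\tau\|^2$ from each of the three quantities. For $\eta>0$, Lem 1 then yields a perfect square:
$$\|f\|^2-\|Qf\|^2\ge c_1^2\mathcal E(v)+2c_1c_2\mathcal E(u,v)+c_2^2\mathcal E(u)=\mathcal E(c_1v+c_2u). \tag{9}$$
For $\eta=0$ we have $Q=A$, $c_1=1$ and $c_2=0$. The inequality between the outer terms of Eq (9) then follows from $\|Af\|\le\|v_\tau\|$. This proves Eq (4).

Now let $\eta>0$ and $m=\operatorname{mmse}(f)$, and write the distortion as $m+z$. By Lem 1,
$$m+z=2\|f\|^2-2\langle f,Af\rangle=2m-(1-\eta)\mathcal E(u,v).$$
Since $Af(\hat X)$ is the best predictor of $f(X)$ from $\hat X$, we also have
$$m+z\ge\|f\|^2-\|Af\|^2\ge m+\eta\mathcal E(u).$$
Cauchy–Schwarz now gives $\eta(z-m)^2\le(1-\eta)^2mz$. This rearranges to $(\eta z-m)(z-\eta m)\le0$, which is Eq (5). ∎

### A.3 Construction of the Extremal Distributions

By scaling, we take $\tau=1$. For a piecewise $C^1$ path $C$ of positive definite matrices, let $M[C]$ be the matrix that maps the final value of a solution of
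$$\dot z=\tfrac{1+\eta}{2}\,\dot C\,C^{-1}z$$
to its initial value. It does not depend on the parametrization of the path. Given integers $n_1,\dots,n_k\ge2$, put $N_t=\operatorname{diag}(t^{n_1},\dots,t^{n_k})$ for $t\in[0,1]$.

**Lemma 2.** *For all $h,\varepsilon>0$, there are $k$, exponents $n_i\ge2$, a matrix $\Sigma\succ0$ and a vector $a\in\mathbb R^k$ with the following properties. The matrix $M=M[\Sigma+N]$ has an eigenvalue within $\varepsilon$ of $\lambda_h$. The numbers*
$$a^\top\Sigma a,\qquad a^\top M\Sigma a,\qquad a^\top(\Sigma^{-1}+I)^{-1}a$$
*are within $\varepsilon$ of $1$, $\lambda_h$ and $4h/(1+h)^2$, respectively.*

*Proof.* **Step 1: a planar path.** For $\omega\in[\delta,\pi-\delta]$, let
$$\mathbf n=(\cos\omega,\sin\omega)^\top,\qquad \mathbf e=(-\sin\omega,\cos\omega)^\top,\qquad B=\frac h{\sin\omega}\,\mathbf e\mathbf e^\top\succeq0.$$
Solve $\dot F=FB$ with $F(\delta)=I$, and set $C=FF^\top$. Then $\dot C=2FBF^\top$ is positive semidefinite of rank one.

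The matrix $V=F(\pi-\delta)^{-1}$ is the forward propagator of $\dot v=-Bv$. Let $U$ be the backward propagator of $\dot u=\eta Bu$. Both are contractions. The substitution $z=Fu$ turns the equation defining $M[C]$ into $\dot u=\eta Bu$. Hence $M[C]=UV$.

Let $e_1=(1,0)^\top$. For every scalar $b$, we have $B(e_1+b\mathbf n)=-h\mathbf e$. So $v=e_1+h\mathbf n$ and $u=e_1-\eta h\mathbf n$ solve the two equations. Evaluating them at the endpoints gives
$$Ve_1=\frac{1-h}{1+h}e_1+O(\delta),\qquad Ue_1=\frac{1-\eta h}{1+\eta h}e_1+O(\delta).$$
Writing $C_{\rm end}$ for the endpoint of the path, we obtain
$$M[C]e_1=\lambda_he_1+O(\delta),\qquad 1-e_1^\top C_{\rm end}^{-1}e_1=1-|Ve_1|^2=\frac{4h}{(1+h)^2}+O(\delta). \tag{10}$$
Since $M[C]$ is a $2\times2$ contraction, $\det(M[C]-\lambda_hI)=O(\delta)$. So $M[C]$ has an eigenvalue within $O(\sqrt\delta)$ of $\lambda_h$. Fix a small $\delta$.

**Step 2: a polynomial path.** Among increasing paths that start at $I$, Gronwall's inequality shows that $M[C]$ is continuous under $L^1$ convergence of $\dot C$. We may therefore replace $C$ by a polygon with successive increments $w_iw_i^\top$, $i=1,\dots,k$. After a small perturbation, the $2\times k$ matrix $W=(w_1,\dots,w_k)$ has rank two.

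For a large integer $L$, take $n_i=L^i$. Put $t_0=0$, $t_k=1$ and $t_i=\exp(-L^{-i-1/2})$ for $0<i<k$. On $[t_{i-1},t_i]$, the function $t^{n_i}$ increases from $o(1)$ to $1-o(1)$ as $L\to\infty$. On the same interval, $t^{n_j}=1-o(1)$ for $j<i$ and $t^{n_j}=o(1)$ for $j>i$.

Reparametrize this interval by $t^{n_i}$. The path $\tilde C_t=I+WN_tW^\top$ then differs from the $i$-th edge of the polygon by $o(1)$, both uniformly and in total variation. Thus $M[\tilde C]$ converges to the matrix of the polygon, and the endpoints coincide. Fix a large $L$.

**Step 3: diagonal noise.** Let $\Sigma=(W^\top W+\zeta I)^{-1}$ and $a=W^\top e_1$. As $\zeta\downarrow0$, uniformly in $t$,
$$(\Sigma+N_t)^{-1}=(I+\Sigma^{-1}N_t)^{-1}\Sigma^{-1}\to W^\top\tilde C_t^{-1}W .$$
So $M$ converges to a matrix $M_0$. If $z$ solves the limiting equation, then $Wz$ solves the equation of $\tilde C$. Hence $WM_0=M[\tilde C]W$. Since $W$ has rank two, every eigenvalue of $M[\tilde C]$ is an eigenvalue of $M_0$.

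Finally, $\Sigma W^\top=W^\top(WW^\top+\zeta I)^{-1}$. The three numbers in the statement therefore converge to
$$1,\qquad e_1^\top M[\tilde C]e_1,\qquad 1-e_1^\top\tilde C_1^{-1}e_1.$$
Eq (10) and the continuity of eigenvalues finish the proof. ∎

**Lemma 3.** *Fix $\Sigma\succ0$ and $n_1,\dots,n_k\ge2$, and let $M=M[\Sigma+N]$. There is a sequence, indexed by $\ell$, of finitely supported distributions $p$ and $\mathbb R^k$-valued functions $Z$ such that, as $\ell\to\infty$:*

*(a) $Z(X)\to\mathcal N(0,\Sigma)$ in law and in second moments;*

*(b) $\mathbb E\operatorname{Cov}(Z(X)\mid Y)\to(\Sigma^{-1}+I)^{-1}$;*

*(c) $\mathbb E[Z(\hat X)\mid X]-MZ(X)\to0$ in $L^2$;*

*(d) for each $\delta>0$ there is $r$ such that, for all large $\ell$, $A$ is within $\delta$ in operator norm of an operator of rank at most $r$.*

*Proof.* Constants may depend on $\Sigma$ and the $n_i$, but not on $\ell$. Random $o(1)$ terms tend to zero in $L^2$.

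**Step 1: the distribution.** Write $|\theta|^2=\theta^\top\Sigma^{-1}\theta$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Draw $\theta\in\mathbb R^k$ from
$$\pi(\theta)\propto e^{-|\theta|^2/2}\,\psi(|\theta|/\ell)^2 .$$
Then $\theta\to\mathcal N(0,\Sigma)$ in law and in second moments, and $\nabla\log\pi(\theta)=-\Sigma^{-1}\theta+o(1)$.

Let $\sigma=1/\ell$. Given $\theta$, the vector $X\in\mathbb R^{kD}$ has independent coordinates, arranged in $k$ blocks of size $D$. In block $i$, with $n=n_i$, each coordinate $\xi$ has law
$$\mathbb P(\xi=j\sigma)=2^{-n}\binom nj\big(1+(-1)^{n-j}\epsilon_i\big),\quad 0\le j\le n,\qquad \epsilon_i=\frac{2^n\theta_i}{\sigma^n\sqrt{n!\,D}} .$$
Choose $D=D_\ell$ so large that $|\epsilon_i|\le1/2$ on the support of $\pi$. Let $p$ be the law of $X$, and let $p_{\theta,t}$ be the density of $X_t$ given $\theta$.

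Let $H_n(y,t)=t^{n/2}\mathrm{He}_n(y/\sqrt t)$, where $\mathrm{He}_n$ is the monic Hermite polynomial. With primes denoting derivatives in $y$,
$$H_n(y,0)=y^n,\qquad\partial_tH_n+\tfrac12H_n''=0,\qquad H_n''-\tfrac ytH_n'=-\tfrac ntH_n.$$
Under $\mathcal N(0,t)$, the function $H_n$ has mean zero and variance $n!\,t^n$. Define
$$Z_i(x,t)=(n_i!\,D)^{-1/2}\sum_{j\in\text{block }i}\big(H_{n_i}(x_j,t)-b_i\big),$$
where $b_i$ is the value of $\mathbb E\xi^{n_i}$ when $\epsilon_i=0$. Put $Z=Z(\cdot,0)$ and $Z_t=Z(X_t,t)$.

The process $Z_t$ is a martingale. Since $\sum_j(-1)^{n-j}\binom njj^n=n!$, we have $\mathbb E[Z_t\mid\theta]=\theta$. Since $\sigma\to0$, we have $\operatorname{Cov}(Z_t\mid\theta)\to N_t$ uniformly in $\theta$. In particular $Z_0=\theta+o(1)$, which proves (a).

**Step 2: the scores.** Fix $t\in(0,1]$ and a block $i$, and write $n=n_i$. Let $g$ be the density, given $\theta$, of one coordinate $y$ of $X_t$ in this block. It is a mixture of the densities $\varphi_t(y-j\sigma)$, so $|g'/g+y/t|\le n\sigma/t$. Hence
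$$H_n''+H_n'\,g'/g=-\tfrac ntH_n+o(1). \tag{11}$$
By the mean value theorem for finite differences, there is $\zeta\in[0,n\sigma]$, depending on $y$, such that
$$\sqrt{n!D}\;\partial_{\theta_i}g(y)=\sigma^{-n}\sum_j(-1)^{n-j}\binom nj\varphi_t(y-j\sigma)=t^{-n}H_n(y-\zeta,t)\,\varphi_t(y-\zeta).$$
Moreover, $|\log(\varphi_t(y-\zeta)/g(y))|\le n\sigma(|y|+n\sigma)/t$. Dominated convergence gives
$$\sqrt{n!D}\;\partial_{\theta_i}\log g=t^{-n}H_n+o(1). \tag{12}$$

Eqs (11) and (12) hold in $L^2(g)$, uniformly in $\theta$, and their left sides have mean zero. Center both sides, sum over the $D$ independent coordinates, and divide by $\sqrt{n!D}$. The errors remain $o(1)$, and we obtain
$$\Delta Z+\nabla\log p_{\theta,t}\cdot\nabla Z=-\dot N_tN_t^{-1}(Z_t-\theta)+o(1),\qquad \nabla_\theta\log p_{\theta,t}=N_t^{-1}(Z_t-\theta)+o(1), \tag{13}$$
where the left sides are evaluated at $(X_t,t)$.

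Let $\hat\theta_t=\mathbb E[\theta\mid X_t]$. Since $\int\nabla_\theta(\pi p_{\theta,t})\,d\theta=0$, we have $\mathbb E[\nabla\log\pi+\nabla_\theta\log p_{\theta,t}\mid X_t]=0$. By Eq (13), this means that $-\Sigma^{-1}\hat\theta_t+N_t^{-1}(Z_t-\hat\theta_t)=o(1)$. Equivalently,
$$Z_t-\hat\theta_t=N_t(\Sigma+N_t)^{-1}Z_t+o(1). \tag{14}$$
At $t=1$, this gives $\mathbb E[Z_0\mid Y]=\Sigma(\Sigma+I)^{-1}Z_1+o(1)$. Together with $\mathbb EZ_1Z_1^\top\to\Sigma+I$, it proves (b).

**Step 3: the sampler.** Let $\Gamma_t=\Delta Z+\nabla\log p_t\cdot\nabla Z$, evaluated at time $t$. We have $\nabla\log p_t=\mathbb E[\nabla\log p_{\theta,t}\mid X_t]$. So Eqs (13) and (14) give
$$\Gamma_t=-\dot N_t(\Sigma+N_t)^{-1}Z(\cdot,t)+e_t,\qquad\|e_t\|_{L^2(p_t)}\to0\quad\text{for each }t>0 .$$

Tweedie's formula gives $\mathbb E(g'/g)^4\le3/t^2$. By Hölder's inequality, the left side of Eq (11) has $L^2$ norm at most $C/\sqrt t$, uniformly in $\ell$. The same bound then holds for $\Gamma_t$ and for $e_t$. By dominated convergence, $\int_0^1\|e_t\|\,dt\to0$.

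Let $z_t=\mathbb E[Z(\hat X_t,t)\mid Y]$. Apply Itô's formula along Eq (1), using $\partial_tZ=-\frac12\Delta Z$. All moments are finite, so the stochastic integral has conditional mean zero, and
$$z_t=z_1+\frac{1+\eta}2\int_t^1\mathbb E[\Gamma_r(\hat X_r)\mid Y]\,dr .$$
Since $\hat X_r\sim p_r$, Gronwall's inequality gives $z_0=Mz_1+o(1)$. Now condition on $X$ and use $\mathbb E[z_1\mid X]=Z(X)$. This proves (c).

**Step 4: approximation by bounded rank.** The operator $A$ is $Kf=\mathbb E[f(X)\mid Y]$ followed by a contraction. It therefore suffices to approximate $K$.

Given $\theta$, the coordinate pairs $(X_j,Y_j)$ are independent. By Cauchy–Schwarz and the convexity of $\chi^2$, the squared maximal correlation of one pair is at most
$$\mathbb E_\xi\,\chi^2\big(\mathcal N(\xi,1)\,\|\,g\big)\le e^{n^2\sigma^2}-1\to0.$$
Put $Jf=\mathbb E[f(X)\mid\theta]$, and let $K'$ send a function of $\theta$ to its conditional expectation given $Y$. Fact 2, applied conditionally on $\theta$, gives $\|K-K'J\|\to0$.

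We show that the Hilbert–Schmidt norm of $K'$ is bounded in $\ell$. Its square is
$$\int\pi(\theta)\int \frac{p_{\theta,1}^2}{p_1}\,dy\,d\theta.$$
The density $g$ is affine in $\theta_i$, so Eq (12) gives $\chi^2(g_\theta\|g_{\theta'})\le C(\theta_i-\theta_i')^2/D$. Taking the product over all coordinates, we get $\int p_{\theta,1}^2/p_{\theta',1}\le e^{c|\theta-\theta'|^2}$ on the support of $\pi$.

Fix $b\in(0,1)$, and let $\mathcal B$ be the unit ball around $(1-b)\theta$. Since $p_1\ge\int_{\mathcal B}p_{\theta',1}\,\pi(d\theta')$, Jensen's inequality gives
$$\int \frac{p_{\theta,1}^2}{p_1}\le\frac{e^{c(b|\theta|+1)^2}}{\pi(\mathcal B)}.$$
Let $\ell\ge1+1/b$. Every $\theta'\in\mathcal B$ then satisfies $|\theta'|\le\max\{|\theta|,\ell\}$, so $\psi(|\theta'|/\ell)\ge\psi(|\theta|/\ell)$. Therefore
$$\pi(\theta)\int \frac{p_{\theta,1}^2}{p_1}\le C\exp\Big(-\tfrac12|\theta|^2+\tfrac12\big((1-b)|\theta|+1\big)^2+c\,(b|\theta|+1)^2\Big).$$
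For small $b$, the right side is integrable and does not depend on $\ell$. So the $r$-th singular value of $K'$ is at most $C/\sqrt r$, which proves (d). ∎

**Proof of Theorem 2.** Apply Lem 3 to the output of Lem 2, taken with a sufficiently small tolerance. Let $f=a^\top Z/\|a^\top Z\|$. By (a) and (c),
$$\mathbb E[a^\top Z(X)\;a^\top Z(\hat X)]\to a^\top M\Sigma a.$$
Together with (a) and (b), this gives claims 2 and 3 for large $\ell$.

Let $\lambda\neq0$ be an eigenvalue of $M$ close to $\lambda_h$, and choose $b\in\mathbb C^k\setminus\{0\}$ with $M^\top b=\lambda b$. The adjoint of $A$ is $A^*g=\mathbb E[g(\hat X)\mid X]$. By (c), $\|(A^*-\lambda)b^\top Z\|\to0$, and by (a), $\|b^\top Z\|$ has a positive limit. By (d) and Lem 5, $A^*$ has eigenvalues tending to $\lambda$ along a subsequence. The real operators $A$ and $A^*$ have the same spectrum, which gives claim 1. ∎

**Proof of Corollary 1.** Apply Thm 2 with $\eta=0$, letting $h\to\infty$ and the tolerance tend to zero. Then
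$$\mathbb E\big(f(X)+f(\hat X)\big)^2=2+2\langle f,Af\rangle\to0,\qquad \mathbb E\big(f(X)-\mathbb E[f(X)\mid Y]\big)^2\to0.$$
Since $f(X)\to\mathcal N(0,1)$, it does not concentrate at zero. Take $c=\mathbf 1\{f>0\}$, and predict it by $\mathbf 1\{\mathbb E[f(X)\mid Y]>0\}$. ∎

### A.4 Convergence Above the Threshold

**Proof of Theorem 3.** Let $\mathcal F(p)=D_{\rm KL}(p^*\|p)$. Every iterate satisfies $p\ge\alpha p^*$. Hence $f=dp^*/dp-1$ takes values in $[-1,\alpha^{-1}-1]$, and
$$\mathcal F(p)\le\min\{\log\alpha^{-1},\|f\|^2\}.$$
Let $g=Gf$, which has mean zero under $p$. The definitions of $\mu$ and $Q$ give $2G-I=\mu I+(1-\mu)Q$. By Eq (9) and the convexity of the squared norm,
$$\langle f,g\rangle-\|g\|^2=\tfrac14\big(\|f\|^2-\|(2G-I)f\|^2\big)\ge\tfrac{1-\mu}4\,\mathcal D(p), \tag{15}$$
where $\mathcal D(p)=\mathcal E(c_1v+c_2u)\ge0$. Since $G=\mu I+(1-\mu)(I+Q)/2$, we also have $\langle f,g\rangle\ge\mu\|f\|^2\ge\mu\mathcal F(p)$.

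**The flow.** We have $\partial_\kappa p^\kappa=g\,p^\kappa$ with $|g|\le1/\alpha$. Thus $\mathcal F(p^\kappa)$ is absolutely continuous, and almost everywhere
$$\frac d{d\kappa}\mathcal F(p^\kappa)=-\int g\,dp^*=-\langle f,g\rangle\le-\mu\,\mathcal F(p^\kappa).$$

**Discrete steps.** For $x>-1$, we have $\log(1+x)\ge x-x^2/(2\min\{1,1+x\})$. Both $p$ and $p^+$ dominate $\alpha p^*$, so $\min\{1,1+\gamma g\}\ge\alpha(1+f)$. By Eq (3),
$$\mathcal F(p)-\mathcal F(p^+)=\int(1+f)\log(1+\gamma g)\,dp\ge\gamma\langle f,g\rangle-\frac{\gamma^2}{2\alpha}\|g\|^2 .$$
For $\gamma\le2\alpha$, Eq (15) now gives
$$\mathcal F(p)-\mathcal F(p^+)\ge\max\Big\{\mu\gamma\big(1-\tfrac\gamma{2\alpha}\big)\mathcal F(p),\ \tfrac{\gamma(1-\mu)}4\mathcal D(p)\Big\}. \tag{16}$$
This proves both rates.

**Weak convergence.** It remains to cover the cases $\mu=0$ and $\gamma=2\alpha$. Note that $\mu<1$. For discrete steps, Eq (16) gives $\mathcal D(p^k)\to0$.

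For the flow, $\langle f,g\rangle$ is integrable in $\kappa$. So every sequence $\kappa_j\to\infty$ can be shifted by $o(1)$ to a sequence along which $\mathcal D\to0$. The shift is harmless because $p^\kappa$ is Lipschitz in total variation. It therefore suffices to show that any sequence of iterates with $\mathcal D(p)\to0$ converges weakly to $p^*$.

Let $m_t$ be the time-$t$ law of the sampler of $p$ started from $p^*_\tau$. Its path law is at most $1/\alpha$ times the path law started from $p_\tau$. So Eq (7) holds for it with constant $C_{d,\eta}/\alpha$. Consequently, the denoised distributions are uniformly tight. The iterates are mixtures of these with $p^*$ and $q^0$, so they are uniformly tight too.

The function $y_t=c_1v_t+c_2u_t$ is uniformly bounded and has mean zero under $p_t$. On any ball $\mathcal B$ and for $t\in[\tau/2,\tau]$, the densities $p_t\ge\alpha p_t^*$ are uniformly bounded above and below. The Poincaré inequality on $\mathcal B$ gives
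$$\|y_t\|^2\le C_{\mathcal B}\|\nabla y_t\|^2+C\,p_t(\mathcal B^c).$$
Tightness and $\mathcal D(p)\to0$ therefore imply $\int_{\tau/2}^\tau\|y_t\|^2dt\to0$.

On the other hand,
$$y_tp_t=c_1(p^*_t-p_t)+c_2(m_t-p_t).$$
By Eq (7), this signed measure is within $C\sqrt{\tau-t}$ of $(c_1+c_2)(p^*_\tau-p_\tau)$ in the bounded-Lipschitz norm. Average over $t\in[\tau-\delta,\tau]$, pass to the limit along the sequence, and let $\delta\downarrow0$. Since $c_1+c_2>0$, we get $p_\tau\to p_\tau^*$ weakly. Dividing the characteristic functions by $e^{-\tau|\cdot|^2/2}$ gives $p\to p^*$ weakly. ∎

**Proof of Corollary 2.** Let $p^\circ$ be the normalization of $\min\{p_{\rm clean},p^*\}$. Both $p_{\rm clean}$ and $p^*$ dominate $(1-\varepsilon)p^\circ$. Thus $\mathrm{TV}(p^\circ,p^*)\le\varepsilon$, and $p^k\ge\alpha'p^\circ$ for all $k$.

Let $p^+$ be the result of one exact step from $p^k$, with data $p^\circ$ and clean fraction $\alpha'$. Since $R_{p^k}$ contracts total variation,
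$$\mathrm{TV}(p^+,p^{k+1})\le\gamma\big(\alpha\varepsilon+2(1-\alpha)\varepsilon\big)\le2\gamma\varepsilon.$$
Using $\log x\le x-1$ and $0\le dp^\circ/dp^{k+1}\le1/\alpha'$, we get
$$D_{\rm KL}(p^\circ\|p^{k+1})\le D_{\rm KL}(p^\circ\|p^+)+\frac{2\gamma\varepsilon}{\alpha'}.$$
Combining this with Eq (16) gives
$$\limsup_k D_{\rm KL}(p^\circ\|p^k)\le\frac{4\varepsilon}{\mu'(2\alpha'-\gamma)}.$$
Pinsker's inequality finishes the proof. ∎

### A.5 Failure Below the Threshold

Identify the fully supported distributions on a finite set $\mathcal X=\{x_1,\dots,x_J\}$ with weight vectors $w$ in the open simplex. Let $P(w)$ be the matrix whose $j$-th column is $R_w\mathcal N(x_j,\tau I)$. Then $P(w)(fw)=(Af)w$, where products are taken entrywise. So $P(w)$ is similar to the round-trip operator of $w$.

For data $w^*$, the flow is $\dot w=\Psi(w)$ and a discrete step is $\Phi(w)=w+\gamma\Psi(w)$, where
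$$\Psi(w)=G(w)(w^*-w),\qquad G(w)=\alpha I+(1-\alpha)P(w).$$
Both preserve the open simplex, because $w+\Psi(w)$ lies in it. The matrix $G(w)$ preserves the tangent space $\mathcal T=\{z:\sum_jz_j=0\}$.

**Lemma 4.** *The map $w\mapsto P(w)$ is locally Lipschitz on the open simplex.*

*Proof.* Let $w,w'$ range over a compact subset, and let $p_t,p'_t$ be their noisy densities. Put
$$\rho_i(x)=\frac{w_i\varphi_t(x-x_i)}{p_t(x)},\qquad \omega=\sum_{i\ne j}\rho_i\rho_j\le1.$$
From $\nabla\rho_i=t^{-1}\sum_j\rho_i\rho_j(x_i-x_j)$, we get $|\nabla\rho_i|\le C\omega/t$ and $|\Delta\rho_i|\le C\omega/t^2$. Hence $\Lambda=\log(p'_t/p_t)=\log\big(1+\sum_i(w_i'/w_i-1)\rho_i\big)$ satisfies
$$|\nabla\Lambda|\le C|w-w'|\frac\omega t,\qquad|\Delta\Lambda|\le C|w-w'|\frac\omega{t^2}. \tag{17}$$
Since $\rho_i\rho_jp_t\le\sqrt{\varphi_t(\cdot-x_i)\varphi_t(\cdot-x_j)}$, we also have $\int\omega\,dp_t\le Ce^{-c/t}$.

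Let $\nu_t$ and $\nu'_t$ be the marginals of the two samplers started from $\mathcal N(x_j,\tau I)$. Then $\nu_t=u_tp_t$ with $0\le u_t\le1/w_j$.

If $\eta>0$, Girsanov's theorem gives
$$D_{\rm KL}(\nu_t\|\nu_t')\le\frac{(1+\eta)^2}{8\eta}\int_t^\tau\!\!\int|\nabla\Lambda|^2\,d\nu_r\,dr\le C|w-w'|^2 .$$

If $\eta=0$, then $u_t$ is the Lipschitz function $u_\tau$ composed with the ODE flow from $t$ to $\tau$. By Eq (6), this flow is $\sqrt{\tau/t}$-Lipschitz, so $|\nabla u_t|\le C/\sqrt t$. The difference $\nu_t-\nu'_t$ solves the continuity equation of $w'$ with source $-\frac12\operatorname{div}(u_tp_t\nabla\Lambda)$. By Eqs (6) and (17) and Cauchy–Schwarz, this source has $L^1$ norm at most $C|w-w'|\,t^{-2}e^{-c/(2t)}$. This bound is integrable on $(0,\tau]$, and transport preserves $L^1$ norms, so Duhamel's formula applies.

In both cases, $\mathrm{TV}(\nu_t,\nu'_t)\le C|w-w'|$ uniformly in $t>0$. The bound passes to the weak limit $t\downarrow0$. ∎

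**Proof of Theorem 4.** The assumption $\alpha<\alpha_*$ is equivalent to $\frac{\alpha}{1-\alpha}<\frac{1-s}{1+s}$. By Thm 2, there is a finitely supported distribution whose round-trip operator has an eigenvalue $\lambda$ with
$$\operatorname{Re}\big(\alpha+(1-\alpha)\lambda\big)<0.$$
Let $\mathcal X$ be its support. By Lem 4, such an eigenvalue exists for all $w^*$ in an open set $\mathcal U$. Since $\lambda\ne1$ and $P(w^*)$ preserves total mass, the eigenvector lies in the complexification of $\mathcal T$.

We now follow the stable-manifold strategy of Lee et al. (2016), adapted to Lipschitz maps. For the flow, let $\Phi$ denote the time-one map.

**Orbits that stay near $w^*$ form a null set.** Fix $w^*\in\mathcal U$. By Lem 4, the map $\Psi(w)+G(w^*)(w-w^*)$ has Lipschitz constant $O(\delta)$ on the ball of radius $\delta$ around $w^*$. On that ball, therefore,
$$\Phi(w)-w^*=T(w-w^*)+E(w),\qquad \operatorname{Lip}(E)=O(\delta).$$
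Here $T=I-\gamma G(w^*)$ for discrete steps. For the flow, variation of constants gives the same statement with $T=e^{-G(w^*)}$. In both cases, $T$ has an eigenvalue of modulus greater than one on $\mathcal T$.

Split $\mathcal T=\mathcal T_+\oplus\mathcal T_-$ into the spectral subspaces for moduli greater than one and at most one. Choose norms on them, and numbers $1<b_-<b_+$, such that $T$ expands $\mathcal T_+$ by at least $b_+$ and expands $\mathcal T_-$ by at most $b_-$. Give $\mathcal T$ the maximum of the two norms. Take $\delta$ so small that $\operatorname{Lip}(E)\le(b_+-b_-)/2$.

Suppose that the difference $z$ of two points in the ball satisfies $|z_+|\ge|z_-|$. Then the difference $z'$ of their images satisfies
$$|z'_+|\ge\tfrac{b_++b_-}2|z_+|\ge|z'_-|.$$
So two orbits that start at distinct points of a translate of $\mathcal T_+$ cannot both stay in the ball.

Let $\mathcal W$ be the closed set of points whose forward orbits stay in the closed ball. It meets each translate of $\mathcal T_+$ at most once. By Fubini's theorem, $\mathcal W$ is null.

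**Preimages of null sets are null.** For the flow, this holds because the time-one map is injective and locally bi-Lipschitz.

For discrete steps, fix $\gamma$. By Rademacher's theorem, $P$ is differentiable at almost every $w$. At such a point, the Jacobian determinant of $\Phi$ on $\mathcal T$ is a polynomial in $w^*$. At $w^*=w$, it equals $\det(I-\gamma G(w))|_{\mathcal T}$.

This value is nonzero. Indeed, every posterior has full support on $\mathcal X$, so $\operatorname{mmse}(f)>0$ for nonconstant $f$. Since $\|Af\|^2\le\|f\|^2-\operatorname{mmse}(f)$, the matrix $G(w)$ has spectral radius less than one on $\mathcal T$.

A nonzero polynomial vanishes only on a null set. By Fubini's theorem, for almost every $w^*$, the Jacobian of $\Phi$ is nonzero at almost every $w$. The area formula for locally Lipschitz maps then shows that preimages of null sets are null.

**Conclusion.** The set $\bigcup_{k\ge0}\Phi^{-k}(\mathcal W)$ is null. Every orbit that starts outside it leaves the $\delta$-ball at arbitrarily late times. Finally, the map $q^0\mapsto\alpha w^*+(1-\alpha)q^0$ is affine and injective, so the exceptional initial buffers also form a null set. ∎

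### A.6 Auxiliary Results

**Fact 1** (Superposition principle; Trevisan, 2016). *Let $(\nu_t)$ be a weakly continuous curve of probability measures on a compact time interval. Suppose that it solves a Fokker–Planck equation whose drift $b$ and diffusion matrix $a$ satisfy $\iint(|a|+|b|)\,d\nu_t\,dt<\infty$. Then $(\nu_t)$ is the curve of marginals of a solution to the associated martingale problem.*

**Fact 2** (Witsenhausen, 1975). *The maximal correlation of a pair $(X,Y)$ is the norm of $f\mapsto\mathbb E[f(X)\mid Y]$ on mean-zero functions in $L^2$. If the pairs $(X_j,Y_j)$ are independent, the maximal correlation of $((X_j)_j,(Y_j)_j)$ is the largest of their individual maximal correlations.*

For a nonnormal operator, an approximate eigenvector need not indicate a nearby eigenvalue. The following standard determinant argument supplies one in our setting.

**Lemma 5.** *Let $A_\ell=T_\ell+E_\ell$ be contractions on finite-dimensional complex Hilbert spaces, with $\operatorname{rank}T_\ell\le r$ and $\|E_\ell\|\le\delta<|\lambda|$. Suppose that $\|(A_\ell-\lambda)f_\ell\|\to0$ for some unit vectors $f_\ell$. Then, along a subsequence, $A_\ell$ has eigenvalues converging to $\lambda$.*

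*Proof.* For $|z|>\delta$, write
$$z-A_\ell=(z-E_\ell)B_\ell(z),\qquad B_\ell(z)=I-(z-E_\ell)^{-1}T_\ell.$$
All but at most $2r$ singular values of $B_\ell(z)$ equal one, and $\|B_\ell(z)\|\le1+(1+\delta)/(|z|-\delta)$. So the functions $\det B_\ell$ form a locally bounded holomorphic family on $\{|z|>\delta\}\cup\{\infty\}$, with value $1$ at $\infty$.

The smallest singular value of $B_\ell(\lambda)$ tends to zero, so $\det B_\ell(\lambda)\to0$. By Montel's theorem, a subsequence converges locally uniformly to a function that vanishes at $\lambda$ but not identically. By Hurwitz's theorem, $\det B_\ell$ has zeros converging to $\lambda$ along this subsequence. These zeros are eigenvalues of $A_\ell$. ∎
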